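\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pax}{\psi_{\mathrm{ax}}}
\newcommand{\pbd}{\psi_{\partial}}
\DeclareMathOperator{\inter}{int}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
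\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Low-Gain Integral Force Control of Flexible Manipulators near a Fixed Posture: Coulomb Friction and the Half-Angle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies when integral feedback brings the contact force vector of a flexible manipulator to its reference if the tip may slip and leave the surface. The model is a damped, velocity-controlled arm with frozen Jacobian and inertia and strongly convex, possibly nonlinear, springs. It touches a flat compliant wall at one point with Coulomb friction. For laws that descend a strongly convex function of the force, we compare the minimum of that function on the surface normal with its minimum on the boundary of the friction cone. If the first is smaller, every such arm converges from every initial state at all small gains. If it is larger, then in the plane, and in space under a symmetry condition, some arm with nonlinear springs fails at all small gains, even when started at rest. For the plain integral law this places the worst-case threshold exactly at half the friction angle. The rest of the open cone is recovered by an explicit linear law, and by one smooth adaptive law that knows nothing about the arm, the wall or the friction coefficient.
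\end{abstract}

\maketitle

\section{Introduction}

Lightweight flexible arms are attractive for contact inspection and sensor placement, because their springs soften impacts and let small actuator motions adjust the contact force. These tasks call for the whole force vector. De Cos and Acosta \cite{deCos} meet this demand with an adaptive inverse kinematics controller that has no switches and needs neither the link nor the contact stiffness. Their contact model ties the tip to a fixed point of the surface by a normal and a lateral spring. A real surface, however, supplies lateral force only through friction. The tip can slide or lift off during the transient even if the reference lies inside the friction cone, and it is not clear that it ever settles.

Integral action on the force error, which is part of the controller in \cite{deCos}, is a standard choice in force control \cite{Volpe,Wilfinger}. The related guarantees known to us concern i) the normal direction alone \cite{Heck}, or contacts assumed not to slip, as in \cite{deCos} and in the recent local result \cite{Hazini}; ii) position control of a single mass under friction of fixed magnitude \cite{Bisoffi,Ruderman}; or iii) low-gain control of plants with one steady state for each constant input \cite{Davison,Desoer,Simpson}. None covers a contact that has a continuum of steady states and whose friction bound depends on the force being controlled.

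Contact mechanics shows why this matters. When elasticity couples the normal and tangential directions, quasi-static slip can be impossible, so that the tip has to jump \cite{Klarbring}. Such coupling also invalidates the shakedown theorem, by which slip ends whenever a slip-free state exists \cite{KCB}. An energy balance does not settle the question either, since a tangential reference can feed unlimited energy to a sliding tip.

We answer the question for a damped arm with arbitrarily many flexible modes and strongly convex springs, in point contact with a flat compliant wall. Inertia, stick, slip and separation are all included, and the friction coefficient is arbitrary. Unlike \cite{deCos}, we freeze the posture dependence of the model and do not prescribe the final contact point. Within this model our contributions are:
\begin{itemize}
\item[C1.] A geometric criterion, independent of the arm and of the wall stiffness, under which a gradient integral law converges globally at low gain (Theorem~\ref{th:main}).
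\item[C2.] A converse, up to the case of equality, for all such laws in the plane and for a symmetric class in space (Theorem~\ref{th:sharp}). It uses a nonlinear spring and a jump of the kind found in \cite{Klarbring}. Consequently, the plain integral law works on every arm if the reference is inclined by less than \emph{half the friction angle}, and fails on some arm if it is inclined by more (Corollary~\ref{co:half}).
\item[C3.] Global regulation of every reference in the open friction cone. A linear law suffices if the normal and a good enough lower bound on the friction are known (Corollary~\ref{co:cone}). A smooth adaptive law does it with no such knowledge (Theorem~\ref{th:adaptive}).
\end{itemize}

Section~2 sets up the model and its energy estimates. Section~3 contains the control laws and their convergence proofs, Section~4 the converse, and Section~5 the conclusions.

\noindent\textbf{Notation:} Vectors are bold and $|\cdot|$ is the Euclidean or induced norm. Given the unit normal $\n$, we write $a_n:=\n^\top\mathbf a$ and $\mathbf a_\perp:=\mathbf a-a_n\n$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend neither on the gain $\eps$ nor on the solution. $A\asymp A'$ means $cA'\le A\le CA'$. Differential relations hold almost everywhere, and $W^*$ is the convex conjugate of $W$.

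\section{Background and framework}

Let $\del\in\mathbb R^M$ collect the flexible deflections, and let $\x\in\mathbb R^{S_p}$, $S_p\in\{2,3\}$, be the position that the tip would have at rest without contact. As in kinematic control, the actuators impose its velocity $\vv$. With the Jacobian and inertia frozen at the working posture, the tip position $\p$ and the flexible momentum $\h$ obey
\begin{equation}\label{eq:arm}
\dot\x=\vv,\qquad \p=\x+J\del,\qquad \h=B\dot\del+B_x\vv,\qquad
\dot\h+D\dot\del+\nabla U(\del)=-J^\top\f .
\end{equation}
Here $\f$ is the force applied to the wall, $J$ and $B_x$ are arbitrary constant matrices, and $B,D$ are symmetric positive definite. The potential $U$, which includes gravity, is strongly convex with a globally Lipschitz gradient, and $U(\zero)=0$, $\nabla U(\zero)=\zero$.

\subsection{Contact modeling}

The wall is the plane $p_n=0$, with $\n$ pointing into it. For a friction coefficient $\mu>0$, the friction angle is $\phi:=\arctan\mu$ and the friction cone is $\Cc:=\{\f:|\f_\perp|\le\mu f_n\}$. We keep the two contact springs of \cite{deCos}, with stiffnesses $k_n,k_\perp>0$. The normal one is now unilateral, and the anchor $\p_s$ slides in the wall by Coulomb's law:
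\begin{equation}\label{eq:contact}
\begin{gathered}
f_n=k_n\max\{p_n,0\},\qquad \f_\perp=k_\perp(\p_\perp-\p_s),\qquad \f\in\Cc,\\
(\f_\perp-\mathbf g)^\top\dot\p_s\ge0\quad\text{for all tangential $\mathbf g$ with }|\mathbf g|\le\mu f_n .
\end{gathered}
\end{equation}
We say that the tip \emph{sticks} while $\f\in\inter\Cc$, in which case $\dot\p_s=\zero$. A \emph{plant} is any choice of $M,J,B,B_x,D,U,k_n,k_\perp$ as above.

Solutions are locally absolutely continuous in $(\x,\del,\h,\p_s)$. For a Lipschitz path $\p(\cdot)$, \eqref{eq:contact} is a sweeping process in a moving ball. It has a unique Lipschitz solution, which depends continuously on $\p(\cdot)$ in the uniform norm as long as the Lipschitz constants stay bounded \cite{Moreau}. Schauder's theorem therefore gives local solutions for the feedbacks below, and linear growth extends them to all $t\ge0$. Our results concern every solution, so uniqueness is not needed.

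\subsection{Energy estimates}

Put $K_e:=k_n\n\n^\top+k_\perp(I-\n\n^\top)$ and $\dd:=\x-\p_s$. The arm and the contact springs in series have the static energy and force
\begin{equation}\label{eq:W}
W(\dd):=\min_{\del}\Big[U(\del)+\tfrac12(\dd+J\del)^\top K_e(\dd+J\del)\Big],\qquad \bar\f(\dd):=\nabla W(\dd).
\end{equation}
The bracket is jointly strongly convex with a Lipschitz gradient, and $W$ inherits both properties. The distance from static balance is measured by
\[
\y:=(\h,\rr),\qquad \rr:=\nabla U(\del)+J^\top\f .
\]

\begin{lem}[Energy balance]\label{le:energy}
For each plant and each $\mu$ there is a function $V\asymp|\h|^2+|\del|^2+|\f|^2$ such that, for any input $\vv$:
\begin{enumerate}
\item[(a)] $|\dot\f|\le C(|\h|+|\vv|)$ and $\dot V\le\f^\top\vv-c|\y|^2+C|\vv|^2$.
\item[(b)] If $f_n=0$, then $V\asymp|\y|^2$. If $f_n>0$, then $|\f-\bar\f(\dd)|\le C|\y|$ and $Y:=V-W(\dd)\asymp|\y|^2$.
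\item[(c)] While the tip sticks, $\dot\dd=\vv$ and $\dot Y\le-c|\y|^2+C|\vv|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
In $\inter\Cc$ we have $\dot\f=K_e\dot\p$, and $\dot\f=\zero$ almost everywhere on $\{\f=\zero\}$. On the rest of $\partial\Cc$, $\dot\p_s$ is parallel to $\f_\perp$, so the part of $\dot\f_\perp$ orthogonal to $\f_\perp$ is that of $k_\perp\dot\p_\perp$. The part along $\f_\perp$ equals $\mu\dot f_n$, because $\mu f_n-|\f_\perp|$ is at its minimum. Thus $|\dot\f|\le C|\dot\p|\le C(|\h|+|\vv|)$, and $|\dot\rr|$ has the same bound.

Let $E:=\frac12\h^\top B^{-1}\h+U(\del)+\frac12\f^\top K_e^{-1}\f$. From $\dot\del=B^{-1}(\h-B_x\vv)$, $\dot\h=-D\dot\del-\rr$ and $\f_\perp^\top\dot\p_s\ge0$ we obtain
\begin{align*}
\dot E&\le\f^\top\vv-\h^\top B^{-1}D\dot\del-\rr^\top B^{-1}B_x\vv\le\f^\top\vv-c|\h|^2+C|\y||\vv|,\\
\tfrac{d}{dt}(\h^\top\rr)&\le-\tfrac12|\rr|^2+C(|\h|^2+|\vv|^2).
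\end{align*}
Hence $V:=E+\kappa\,\h^\top\rr$ has the stated size and satisfies (a) when $\kappa>0$ is small.

If $f_n=0$, then $\f=\zero$ and $|\rr|\asymp|\del|$. If $f_n>0$, then $\f=K_e(\dd+J\del)$. In that case the potential part of $E$ is the bracket in \eqref{eq:W}, and $\rr$ is its gradient in $\del$. So the bracket exceeds $W(\dd)$ by an amount $\asymp|\rr|^2$, and $\del$ is within $C|\rr|$ of the minimiser. This gives (b) for small $\kappa$. While the tip sticks, $\dot Y\le(\f-\bar\f)^\top\vv-c|\y|^2+C|\vv|^2$, and (c) follows from (b).
\end{proof}

\section{Integral control strategy}

Fix a reference $\f_r\in\inter\Cc$, let $\alpha<\phi$ be its angle with $\n$, and write $\et:=\f_r-\f$. We consider the laws
\begin{equation}\label{eq:law}
\vv=-\eps\nabla\Psi(\f),\qquad \eps>0,
\end{equation}
where $\Psi$ is $C^2$, satisfies $cI\le\nabla^2\Psi\le CI$, and has its minimum value $0$ at $\f_r$. They include the \emph{plain integral law} $\vv=\eps\et$, and $\vv=\eps G\et$ for any symmetric positive definite $G$.

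Given $\mu$, we call $\Psi$ \emph{universal} if, for each plant and all sufficiently small $\eps$, every solution satisfies $\f\to\f_r$. We call the half-line $\{a\n:a\ge0\}$ the \emph{axis}, and define
\[
\pax:=\min_{a\ge0}\Psi(a\n),\qquad \pbd:=\min_{\f\in\partial\Cc}\Psi(\f).
\]

\subsection{Main stability result}

The argument rests on two facts. A constant force on the axis can do only bounded work on the arm, however far the tip slides, and this drives $\Psi(\f)$ down to about $\pax$. Once the arm is nearly static and $\Psi(\f)<\pbd$, the force cannot reach $\partial\Cc$ again.

\begin{thm}[Force vector control]\label{th:main}
Assume $\pax<\pbd$. For each plant there are $\eps^*,C>0$ such that, for $0<\eps<\eps^*$, every solution of \eqref{eq:arm}, \eqref{eq:contact}, \eqref{eq:law} sticks from some finite time on. From that time it converges exponentially to a rest state with $\f=\f_r$. Moreover,
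\begin{equation}\label{eq:L2}
\eps\int_0^\infty|\et|^2\,dt\le C\big(1+V(0)+|x_n(0)|\big).
\end{equation}
\end{thm}

\begin{proof}
We first derive estimates that hold for every $\Psi$ and all small $\eps$. By convexity, $(\f-a\n)^\top\nabla\Psi(\f)\ge\Psi(\f)-\Psi(a\n)$, and also $|\vv|^2\le C\eps^2\Psi(\f)$. For any constant $a$, Lemma~\ref{le:energy}(a) therefore gives
\begin{equation}\label{eq:outer}
\tfrac{d}{dt}(V-ax_n)\le-\eps\big[(1-C\eps)\Psi(\f)-\Psi(a\n)\big]-c_0|\y|^2
\end{equation}
with a fixed $c_0>0$, whether the tip sticks, slips or is free.

While the tip sticks, let $Z:=\Psi(\bar\f(\dd))+\eps^{-1/2}Y$. Since $\bar\f$ is strongly monotone and Lipschitz, $\vv^\top\frac{d}{dt}\bar\f\ge c|\vv|^2$ and $|\frac{d}{dt}\bar\f|\le C|\vv|$. In addition, $|\nabla\Psi(\bar\f)+\vv/\eps|\le C|\y|$ and $|\vv|\asymp\eps|\et|$. Thus
\begin{align}
\dot Z&\le-c|\vv|^2/\eps+C|\y||\vv|+\eps^{-1/2}\big(-c|\y|^2+C|\vv|^2\big)\nonumber\\
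&\le-c\eps|\et|^2-c\eps^{-1/2}|\y|^2\le-c\eps\big(Z+|\et|^2\big).\label{eq:inner}
\end{align}
The function $\sqrt\Psi$ is Lipschitz and $|\y|\le C\eps^{1/4}\sqrt Z$, so
\begin{equation}\label{eq:compare}
\Psi(\f)\le(1+C\eps^{1/4})Z .
\end{equation}

[Reaching phase]. Choose $a\ge0$ with $\Psi(a\n)=\pax$, then $\psi_1<\pbd$ and $\sigma\in(0,1)$ with $\pax<(1-\sigma)\psi_1$. Let $t_1$ be the first time at which
\[
\eps(1-\sigma)\big(\Psi(\f)-\psi_1\big)+c_0|\y|^2\le0 .
\]
Before $t_1$, \eqref{eq:outer} yields
\[
\tfrac{d}{dt}(V-ax_n)\le-\eps(\sigma-C\eps)\Psi(\f)-\eps\big[(1-\sigma)\psi_1-\pax\big]\le-c\eps\big(1+|\et|^2\big).
\]
On the other hand, $x_n\le f_n/k_n+|J\del|\le C\sqrt V$, so $V-ax_n\ge-C$. Hence $t_1$ is finite and \eqref{eq:L2} holds for the integral over $[0,t_1]$.

[Sticking phase]. At $t_1$ we have $\Psi(\f)\le\psi_1<\pbd$ and $|\y|^2\le C\eps$. So the tip sticks and $Z\le\psi_1+C\sqrt\eps$. For as long as it sticks, \eqref{eq:inner} and \eqref{eq:compare} give $\Psi(\f)\le\psi_1+C\eps^{1/4}$. This is less than $\pbd$ for small $\eps$, independently of the initial state, so the tip sticks forever. Now \eqref{eq:inner} gives the rest of \eqref{eq:L2} and the exponential decay of $Z$, hence of $\et$, $\y$ and $\vv$. It follows that $\x$ and $\del$ converge exponentially.
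\end{proof}

\begin{cor}[Whole cone]\label{co:cone}
Let $\theta\in(0,1)$ satisfy $\frac{\tan\alpha}{1-\theta}+\theta<\mu$, as all small $\theta$ do. Then
\[
\Psi_\theta(\f):=\frac12\Big|\et_\perp-\frac{\eta_n}{(1-\theta)f_{r,n}}\,\f_{r,\perp}\Big|^2+\frac{\theta^4}{2}\,\eta_n^2
\]
satisfies $\pax<\pbd$. It therefore defines a universal linear law.
\end{cor}

\begin{proof}
For $a=\theta f_{r,n}$ we have $\Psi_\theta(a\n)=\frac12\theta^4(1-\theta)^2f_{r,n}^2$. If $\Psi_\theta(\f)\le\Psi_\theta(a\n)$, the second term gives $f_n\ge a$, and the first gives
\[
\Big|\f_\perp-\frac{f_n-a}{(1-\theta)f_{r,n}}\,\f_{r,\perp}\Big|\le\theta^2f_{r,n}\le\theta f_n .
\]
Thus $|\f_\perp|<\mu f_n$, and so $\pbd>\Psi_\theta(a\n)\ge\pax$.
\end{proof}

\subsection{Adaptive law}

Corollary~\ref{co:cone} needs $\n$, a lower bound on $\mu$ above $\tan\alpha$, and a small enough gain. Estimate \eqref{eq:L2} removes all three requirements by means of M{\aa}rtensson's dense search \cite{Martensson}, combined with a decreasing gain as in adaptive low-gain control \cite{Logemann}.

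Let $G_1,G_2,\dots$ list the symmetric positive definite matrices with rational entries and norm at most one, each infinitely often. Put $\xi_j:=2^{3^j}$, and fix a smooth matrix function $K_\eta$ with $|K_\eta|\le1$ that equals $G_j/j$ on $[\xi_j,\xi_j^2]$. The controller is
\begin{equation}\label{eq:adaptive}
\vv=K_\eta(\xi)\,\et,\qquad \dot\xi=|\et|^2,\qquad \xi(0)\ge0 .
\end{equation}

\begin{thm}[Adaptive control]\label{th:adaptive}
For every plant, normal $\n$, coefficient $\mu>0$ and reference $\f_r\in\inter\Cc$, every solution of \eqref{eq:arm}, \eqref{eq:contact}, \eqref{eq:adaptive} sticks from some finite time on and converges, together with $\xi$, to a rest state with $\f=\f_r$.
\end{thm}

\begin{proof}
Here $C$ may depend on the initial state. Let $\del_r$ minimise $U(\del)+\f_r^\top J\del$, and let $\rr_r$ be the gradient of this potential, so that $\dot\h=-D\dot\del-\rr_r+J^\top\et$. Repeat the computation of Lemma~\ref{le:energy}(a) with this potential, shifted to have minimum zero, and with the cross term $\kappa\,\h^\top\rr_r$. Since $|\vv|\le|\et|$, it gives
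\begin{equation}\label{eq:iss}
V_r\asymp|\h|^2+|\del-\del_r|^2,\qquad \dot V_r\le-cV_r+C\dot\xi .
\end{equation}
Moreover, $|\dot\f|^2\le C(V_r+\dot\xi)$ and $\frac{d}{dt}|\et|^2\le\dot\xi+|\dot\f|^2$. Integration yields
\begin{equation}\label{eq:growth}
V(t)+\int_0^t|\dot\f|^2\le C\big(1+\xi(t)\big).
\end{equation}
When $p_n\ge0$ we have $|x_n|\le C\sqrt V$. When $p_n<0$ we have $\et=\f_r$, so $|\dot x_n|\le\dot\xi/|\f_r|$. Hence also $|x_n|\le C(1+\xi)$.

Suppose that $\xi\to\infty$. For $\Psi=\frac12\et^\top G\et$, the condition $\pax<\pbd$ is open in $G$ and unchanged by scaling. By Corollary~\ref{co:cone}, it holds for some $G$ in the list. For infinitely many $j$, the loop is \eqref{eq:law} with this $\Psi$ and $\eps=1/j<\eps^*$ while $\xi$ crosses $[\xi_j,\xi_j^2]$. Then \eqref{eq:L2} gives $\xi_j^2-\xi_j\le Cj(1+\xi_j)$, which is false for large $j$.

So $\xi$ converges. By \eqref{eq:growth}, both $\et$ and $\dot\et$ are square integrable, whence $\et\to\zero$ and the tip eventually sticks. By \eqref{eq:iss}, $\h\to\zero$ and $\del\to\del_r$. Finally, $\x=\p_s+K_e^{-1}\f-J\del$ converges.
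\end{proof}

\begin{rem}
Forces outside $\Cc$ cannot be applied at all, so Theorem~\ref{th:adaptive} omits only references on the verge of slipping. It shows that a smooth switch-free controller exists, but a dense search can have poor transients. The law meant for use is that of Corollary~\ref{co:cone}.
\end{rem}

\section{Sharpness results}

By \eqref{eq:inner}, every law \eqref{eq:law} converges at low gain as long as the tip sticks. We now show that the criterion of Theorem~\ref{th:main} is nevertheless needed.

\subsection{Converse theorem}

\begin{thm}[Failure at all small gains]\label{th:sharp}
Assume $\pbd<\pax$, and let $k_n,k_\perp>0$ be given.
\begin{enumerate}
\item[(a)] Let $S_p=M=2$ and $J=-I$. There is a potential $U$ as in Section~2 with the following property. For all $B,B_x,D$ there are $\eps^*,V_0>0$ such that, for $0<\eps<\eps^*$, no solution of \eqref{eq:arm}, \eqref{eq:contact}, \eqref{eq:law} with $V(0)\le V_0$ satisfies $\f\to\f_r$. Each of these solutions has $\f\in\partial\Cc$ at arbitrarily late times. They include all solutions that start at rest clear of the wall.
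\item[(b)] Let $S_p=3$. If $\Psi$ is symmetric about a plane containing $\zero$, $\n$ and $\f_r$, and $\pbd$ is attained in that plane, then $\Psi$ is not universal.
\end{enumerate}
\end{thm}

The arm will be stiff while its load lies in a convex set $F$ and very soft beyond it, like an overload protection. The controller drags the force along $\partial F$ to the friction limit, where the arm snaps off the wall.

\begin{proof}
We begin with (a). Use coordinates $(f_\perp,f_n)$, the first one horizontal, and set
\[
\uu:=-\nabla\Psi,\qquad \m(\omega):=(-\cos\omega,\sin\omega),\qquad \T(\omega):=(\sin\omega,\cos\omega).
\]
The outer normal of the right edge of $\Cc$ is $\nuv:=\m(\pi+\phi)$. By a change of the unit of length we may assume $k_n,k_\perp>2$.

\smallskip
[Step 1: the set $F$]. The set $L_0:=\{\Psi\le\pbd\}$ lies in $\Cc$ and misses the axis. After a reflection, it lies in $\{f_\perp>0\}$ and touches $\partial\Cc$ at one point, where its outer normal is $\nuv$. Let $\vartheta$ be the clockwise polar angle about $\f_r$. Take a smooth positive periodic function $g(\vartheta)$ with $g'<0$ on the closed arc of $\partial L_0$ whose normals are $\m(\omega)$, $0\le\omega\le\pi+\phi$. This is possible because the arc is not all of $\partial L_0$.

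For small $\varsigma>0$, the curve $\Psi=\pbd+\varsigma g(\vartheta)$ is $C^2$-close to $\partial L_0$. So it has positive curvature and lies in $\{f_\perp>0\}$. Let $\s(\omega)$ be its point with outer normal $\m(\omega)$, where the clockwise tangent is $\T(\omega)$. The curve leaves $\Cc$ only along a short arc around $\omega=\pi+\phi$. That arc begins at $\f_e:=\s(\omega_e)$, with $\pi<\omega_e<\pi+\phi$. For small $\omega_b\in(0,\omega_e-\pi)$, define
\[
F:=\big\{\f:\ \m(\omega)^\top(\f-\s(\omega))\le0\ \text{ for }\omega_b\le\omega\le\omega_e\big\}.
\]
This set is convex and has $\f_r$ in its interior. It is compact because $\omega_e-\omega_b>\pi$. Its boundary consists of $\s([\omega_b,\omega_e])$ and two tangent segments, which meet at a corner $\f_c$. Since $\nuv^\top\T(\omega_e)=\sin(\omega_e-\phi)>0$, we have $\nuv^\top\f_c>0$.

The segment from $\f_c$ to $\s(\omega_b)$ therefore crosses the line $\nuv^\top\f=0$ at a point $\f_b$. As $\varsigma,\omega_b\to0$, $\f_b$ tends to the point of the right edge vertically below the leftmost point of $L_0$. At that leftmost point $u_n=0$, so $u_n>0$ below it by strong convexity. We fix $\varsigma$ and $\omega_b$ so small that:
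\begin{enumerate}
\item[(i)] $F\cap\Cc\subset\{f_\perp>0\}$, and $\Gamma:=\partial F\cap\Cc$ is a $C^1$ arc of bounded curvature from $\f_b$ to $\f_e$, with only its ends on $\partial\Cc$.
\item[(ii)] $\T^\top\uu>0$ on $\Gamma$.
\item[(iii)] $u_n(\f_b)>0$, and the normal $\m(\omega_b)$ at $\f_b$ points upwards.
\end{enumerate}
Property (ii) follows from $g'<0$ on the curved part, and then from the convexity of $\Psi$ on the straight part.

\smallskip
[Step 2: the limit flow]. Let $\Pi$ be the projection onto $F$. It is $1$-Lipschitz and is the gradient of the convex function $W_0(\z):=\frac12|\z|^2-\frac12\operatorname{dist}(\z,F)^2$. Consider
\begin{equation}\label{eq:limit}
\z'=\uu(\Pi(\z)).
\end{equation}
If $\z\notin F$ and $\Pi(\z)\in\Gamma$, write $\z=\Pi(\z)+\varrho\,\m$. Let $\ell$ be the arc length of $\Pi(\z)$ along $\Gamma$ and $\varkappa$ the curvature there. Then \eqref{eq:limit} reads
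\[
(1+\varkappa\varrho)\,\ell'=\T^\top\uu,\qquad \varrho'=\m^\top\uu .
\]
By (ii), $\ell'\ge c/(1+\varrho)$ and $|d\ln(1+\varrho)/d\ell|\le C$. So an orbit starting with large $\varrho$ reaches the ray
\[
\mathcal E:=\{\f_e+\varrho\,\m(\omega_e):\varrho\ge0\}
\]
in finite time, and $1+\varrho$ changes by at most a constant factor on the way. This ray points downwards. We can thus fix $R$ such that $F\subset\{|\z|<R-1\}$ and every orbit starting with $\Pi(\z)\in\Gamma$ and $|\z|\ge R-1$ reaches $\mathcal E$ at a height $z_n\le\min_Ff_n-2$. Define the strip $\Sigma:=\{|z_n|\le R\}$.

\smallskip
[Step 3: the arm]. The matrix $K_0:=\f_r\f_r^\top+\n\n^\top$ is positive definite. For small $\beta>0$, let
\[
\Phi(\z):=\Pi(\z)+\beta K_0\z ,
\]
and let $\z_0$ be its unique zero. Put $\z:=\dd+\z_0$ and $W(\dd):=W_0(\z)+\frac\beta2\z^\top K_0\z+\mathrm{const}$, with $W(\zero)=0$. As $\Phi$ is strongly monotone and $2$-Lipschitz, $W^*$ is $\frac12$-strongly convex with a Lipschitz gradient. Hence $W^*(\f)-\frac12\f^\top K_e^{-1}\f$ is strongly convex with a Lipschitz gradient, and we take its conjugate as $U$. This $U$ is admissible. With $J=-I$, \eqref{eq:W} is an infimal convolution and returns $W$, so $\bar\f(\dd)=\Phi(\z)$. For small $\beta$, the solution of $\Phi(\z)=\f_r$ is $\z_r:=(I+\beta K_0)^{-1}\f_r\in F$.

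As $z_\perp\to+\infty$ in $\Sigma$ we have $\Pi(\z)\to\s(\pi)$, and as $z_\perp\to-\infty$ we have $\Pi(\z)\to\f_c$. In both cases $K_0\z/z_\perp\to f_{r,\perp}\f_r$. The points $\s(\pi)$ and $\f_r$ are interior to the convex cone $\Cc^+:=\Cc\cap\{f_\perp\ge0\}$. So there are $\Lambda\ge R$ and $c_1>0$ such that, for all $\beta\ge0$ and $\z\in\Sigma$,
\begin{subequations}
\begin{align}
z_\perp\ge\Lambda\ &\Longrightarrow\ \operatorname{dist}\big(\Phi(\z),\mathbb R^2\setminus\Cc^+\big)\ge c_1,\label{eq:right}\\
z_\perp\le-\Lambda\ &\Longrightarrow\ \nuv^\top\Phi(\z)\ge c_1.\label{eq:left}
\end{align}
\end{subequations}
On the rest of $\Sigma$, $\Phi\to\Pi$ uniformly as $\beta\to0$. By (i), $\Phi(\Sigma)$ therefore misses the axis for small $\beta$.

At the minimiser of $W$ on the line $z_n=R$ we have $\Phi_\perp=0$, and hence $\Phi_n<0$. Strong monotonicity then gives $z_{0,n}>R$. Thus $x_n=z_n-z_{0,n}\le R-z_{0,n}<0$ on $\Sigma$, and we can choose $V_0$ so that $\z\in\Sigma$ and $V\le2V_0$ imply $p_n<0$. In that situation Lemma~\ref{le:energy} gives $\dot V\le-cV+C\eps^2$. Consequently, for small $\eps$,
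\begin{equation}\label{eq:free}
\text{if $V\le V_0$ and $\z\in\Sigma$ at some time, then $\f=\zero$ until $\z$ leaves $\Sigma$.}
\end{equation}

\smallskip
[Step 4: a convergent solution must approach $\mathcal E$]. Suppose that no small $\beta$ excludes convergence as claimed in (a). Then there are $\beta_j\to0$ and corresponding plants, each of which has a solution with $V(0)\le V_0$ and $\f\to\f_r$ for arbitrarily small gains. Constants that depend on the $j$th plant are denoted by $c_j,C_j$. Only finitely many occur, and we choose $\eps=\eps_j$ so small that $C_j\eps^{1/4}\to0$ and $\eps^{1/4}/c_j\to0$ for all of them. Below, $o(1)$ refers to $j\to\infty$, and $j$ is large.

By \eqref{eq:outer} with $a=0$, $V$ decreases unless $\f$ and $\y$ are bounded by $C_j$, in which case so is $\del$. Hence $V\le C_j$ and $|\vv|\le C_j\eps$ at all times. Call a time \emph{quiet} if $|\y|^2\le\sqrt\eps$. Lemma~\ref{le:energy}(a) gives $\int_I|\y|^2\le C_j(1+\eps|I|)$ on any interval $I$. So the set $I'$ of non-quiet times in $I$ satisfies
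\begin{equation}\label{eq:loud}
\int_{I'}\big(\eps+|\dot z_n|\big)\,dt\le o(1)\,(1+\eps|I|).
\end{equation}
Also, by Lemma~\ref{le:energy}(c), $|\y|^2\le C_j\sqrt\eps$ for as long as the tip keeps sticking after a quiet time.

Since $\f\to\f_r$, Lemma~\ref{le:energy}(b,c) gives $\z\to\z_r$. By \eqref{eq:free}, $\z$ cannot lie in $\Sigma$ for all $t\ge0$. So there is a last time $t_0$ with $|z_n|=R$. Afterwards $\z\in\Sigma$ and, again by \eqref{eq:free}, $V>V_0$. By Lemma~\ref{le:energy}(b) and \eqref{eq:left}, whenever $t\ge t_0$ and $|\y|^2\le C_j\sqrt\eps$ we have
\begin{equation}\label{eq:quiet}
f_n>0,\qquad \f=\Phi(\z)+o(1),\qquad V=W(\dd)+o(1),\qquad z_\perp>-\Lambda .
\end{equation}

Let $I$ run from $t_0$ to the first later time at which $|z_n|=R-1$. It contains a quiet time, since otherwise \eqref{eq:loud} would make the change of $z_n$ over $I$ only $o(1)$. If $z_n(t_0)=R$, it even contains a quiet time with $u_n(\f)<b:=u_n(\f_b)/2$. Otherwise the change of $z_n$ would be at least $b\eps|I|-o(1)(1+\eps|I|)>-1$. So there is a quiet time $t_1$ at which $|z_n|\ge R-1$, and either $z_n<0$ or $u_n(\f)<b$.

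If $z_\perp(t_1)>\Lambda$, then by \eqref{eq:right} and \eqref{eq:quiet} the tip sticks until $z_\perp=\Lambda$. This moment comes because $\z\to\z_r$, and we take it as $t_1$ instead. Along a subsequence, $\z(t_1)\to\z_1$ with $|\z_1|\ge R-1$. Since $\Pi(\z_1)=\lim\f(t_1)\in\Cc$, we have $\Pi(\z_1)\in\Gamma$. Moreover $\Pi(\z_1)\ne\f_b$, by (iii) or by \eqref{eq:right}.

By Step~2, the orbit of \eqref{eq:limit} from $\z_1$ reaches a point $\z_2\in\mathcal E$ at a time $\tau_2\ge0$, with $z_{2,n}\le\min_Ff_n-2$. Before $\tau_2$ it has $\Pi(\z)\in\inter\Cc$. In the slow time $\tau=\eps(t-t_1)$, the actual solution obeys \eqref{eq:limit} up to an error $o(1)$ while it sticks and $\z$ stays bounded. By Gronwall's inequality and continuation, on each $[0,\tau]$ with $\tau<\tau_2$ it sticks for large $j$ and converges to that orbit. A diagonal choice gives times $t_2\ge t_1$ with $\z(t_2)\to\z_2$ at which \eqref{eq:quiet} holds.

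\smallskip
[Step 5: contact cannot be kept beyond $\mathcal E$]. Choose $a\in\mathbb R$ with $(\f_e-a\n)^\top\m(\omega_e)=0$. As $f_{e,\perp}>0>\sin\omega_e$, the vector $\f_e-a\n$ is a negative multiple of $\T(\omega_e)$. So (ii) gives
\begin{equation}\label{eq:drain}
(\f_e-a\n)^\top\uu(\f_e)<0 .
\end{equation}
The convex function $Q(\z):=W_0(\z)-W_0(\z_2)-a(z_n-z_{2,n})$ has gradient $\f_e-a\n$ on $\mathcal E$ and vanishes there. If $|z_n-z_{2,n}|\le1$ and $\Pi(\z)\in\Cc$, then $\z$ is lower than $F$. It therefore lies on a normal ray with $\pi<\omega\le\omega_e$, hence on $\mathcal E$ or to its right. Denoting its horizontal distance to $\mathcal E$ by $\Delta(\z)$, we get
\begin{equation}\label{eq:Q}
Q(\z)\ge f_{e,\perp}\Delta(\z)\ge f_{e,\perp}\,|\Pi(\z)-\f_e| .
\end{equation}

For $t\ge t_2$, define
\[
H(t):=V(t)-V(t_2)-a\big(x_n(t)-x_n(t_2)\big),\qquad \zeta(t):=\int_{t_2}^t\big(\eps+|\dot x_n|\big).
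\]
We work on the interval where $\zeta\le\frac12$. There $|z_n-z_{2,n}|\le1$ and $|H|\le C_j$, and Lemma~\ref{le:energy}(a) gives
\begin{equation}\label{eq:H}
\dot H\le\eps(\f-a\n)^\top\uu(\f)-c_j|\y|^2+C_j\eps^2 .
\end{equation}

Consider the quiet times with $H\le H_0$, where $H_0>0$ is small and independent of $j$. By \eqref{eq:quiet}, $H\ge Q(\z)-o(1)$ at these times. The corresponding points $\z$ are bounded uniformly in $j$: on the left by \eqref{eq:quiet}, and on the right by \eqref{eq:Q} together with \eqref{eq:right} for $\beta=0$. Each of their limit points as $j\to\infty$ has $\Pi(\z)\in\Cc$, because $\f\in\Cc$. So \eqref{eq:Q} shows that, at these times,
\begin{equation}\label{eq:floor}
H\ge-o(1),\qquad |\f-\f_e|\le H_0/f_{e,\perp}+o(1).
\end{equation}
For small $H_0$, \eqref{eq:drain} and \eqref{eq:H} then give $\dot H\le-c_2\dot\zeta$, with $c_2>0$ independent of $j$. At non-quiet times, \eqref{eq:H} gives the stronger bound
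\[
\dot H\le C_j\eps-c_j\sqrt\eps\le-c_j\eps^{-1/2}\dot\zeta .
\]
As $H(t_2)=0$, the value $H_0$ is never reached and $H\le-c_2\zeta$ throughout. By \eqref{eq:floor}, no time with $\frac14\le\zeta\le\frac12$ is quiet. Over those times $H$ thus falls by at least $c_j\eps^{-1/2}/4$, which contradicts $|H|\le C_j$.

So some $\beta$ excludes convergence as claimed. If one of the solutions in (a) stuck from some time on, \eqref{eq:inner} and \eqref{eq:compare} would give $\f\to\f_r$. This proves (a).

\smallskip
[Step 6: part (b)]. Place the arm of (a) in the plane of symmetry, and add a decoupled linear flexible mode along the third direction. By symmetry $|v_3|\le C|f_3|$, and \eqref{eq:contact} gives $f_3\dot p_{s,3}\ge0$. The part $E_3$ of the energy $E$ that belongs to this direction thus satisfies $\dot E_3\le CE_3$. A solution starting at rest clear of the wall has $E_3\equiv0$. It is then a solution of the planar loop, and (a) applies.
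\end{proof}

\subsection{The half-angle threshold}

\begin{cor}[Half the friction angle]\label{co:half}
Let $S_p\in\{2,3\}$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be invariant under the orthogonal maps that fix $\f_r$, as it is for the plain integral law. Then $\Psi$ is universal if $\alpha<\phi/2$, and is not universal if $\alpha>\phi/2$.
\item[(b)] For separate normal and tangential gains, $\vv=\eps(\eta_n\n+\chi^2\et_\perp)$ with $\chi>0$, the law is universal if $\tan\alpha$ is below $\mu/\big(1+\sqrt{1+\chi^2\mu^2}\big)$, and is not universal if $\tan\alpha$ is above it. This threshold is less than $\mu/2$ for every $\chi$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $q(\omega)$ be the minimum of $\Psi$ on a ray from the origin at angle $\omega$ to $\f_r$. We claim that $q(\omega)<q(\omega')$ whenever $\omega<\omega'$ and $\omega<\pi/2$. By symmetry, $\nabla\Psi(\zero)$ is a negative multiple of $\f_r$, so $q(\omega)<\Psi(\zero)$. This proves the claim if $q(\omega')$ is attained at the origin. Otherwise $\omega'<\pi/2$, and the segment from the minimiser to $\f_r$ meets a ray of angle $\omega$ at a point where $\Psi$ is smaller.

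The rays of $\partial\Cc$ make angles of at least $\phi-\alpha$ with $\f_r$, with equality in a plane containing $\n$ and $\f_r$. Hence $\pax=q(\alpha)$ and $\pbd=q(\phi-\alpha)$, and (a) follows from Theorems~\ref{th:main} and~\ref{th:sharp}. In (b), multiplying $\f_\perp$ by $\chi$ reduces the comparison of $\pax$ and $\pbd$ to that in (a), with $\chi\mu$ and $\chi\tan\alpha$ in place of $\mu$ and $\tan\alpha$.
\end{proof}

\begin{rem}
The first experiment in \cite{deCos} uses a reference with $\tan\alpha=2/3$. Friction can hold it, and Corollary~\ref{co:cone} regulates it, for any $\mu>2/3$. For the plain integral law, the threshold of universality is $\mu=\tan2\alpha=2.4$. This illustrates the size of the gap. It says nothing about the hardware or the complete controller of \cite{deCos}, which is not of the form \eqref{eq:law}.
\end{rem}

\begin{rem}[Linear springs]
The half angle is a worst case over nonlinear springs. If $U$ is quadratic, the plain law also converges globally at low gain when $\tan\alpha<\frac{\sqrt3}{2}\sin\phi$. To see this, put $\bb:=\f_{r,\perp}$ and let $\eps\to0$. Lemma~\ref{le:energy} gives
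\[
\tfrac{d}{dt}(V-f_{r,n}x_n)\le\eps\big[\bb^\top\et-(1-C\eps)|\et|^2\big]-c|\y|^2 .
\]
Since $V-f_{r,n}x_n$ is bounded below, there is a time $t_1$ with $|\y|^2\le C\eps$ and $|\et_1|^2\le\bb^\top\et_1+o(1)$, where $\et_1:=\et(t_1)$. From then on, while the tip sticks, $\y=o(1)$ and $\et=e^{-\eps(t-t_1)\nabla^2W}\et_1+o(1)$. Hence $|\et-\et_1/2|\le|\et_1|/2+o(1)$ and
\[
|\f-f_{r,n}\n|=|\bb-\et|\le\sqrt{|\bb|^2-\tfrac34|\et_1|^2+o(1)}+\tfrac12|\et_1|+o(1)\le\tfrac{2}{\sqrt3}|\bb|+o(1).
\]
This is less than the distance $f_{r,n}\sin\phi$ from $f_{r,n}\n$ to $\partial\Cc$. So the tip sticks from $t_1$ on, and \eqref{eq:inner} applies.
\end{rem}

\section{Conclusions}

For a damped flexible arm with frozen posture and strongly convex springs, pressing on a flat compliant wall, a reference inside the friction cone does not ensure that low-gain integral force control settles. The deciding question is whether the sublevel sets of the control potential meet the surface normal before they meet the friction limit. This condition is sufficient for every such arm. Apart from the case of equality, it is also necessary in the plane and for a symmetric class of spatial laws. It limits the worst-case guarantee of the plain integral law to half the friction angle, and it leads to linear and adaptive laws that cover the whole open cone.

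We have not settled the case $\pax=\pbd$, the converse for general spatial laws, or the exact threshold for linear springs. Large changes of posture, regulation of the contact point and experimental validation are also outside the scope of this work.

\end{document}
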